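# A short NP-completeness proof for the packet filter placement problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of placing as few route-based packet filters as possible in a network so that no packet with a forged source address is delivered. Armbruster, Smith and Park proved that its decision version is strongly NP-complete, for both maximal and semi-maximal filters. They outlined two further reductions, one for networks in which all pairs of nodes communicate and one for such networks with a client–router topology. We obtain all three results from one reduction. It uses their hub network, but examines the nodes left without filters: two or more nodes can be left unfiltered together exactly when they form a clique of the input graph. The reduction is verified by looking at the first hop of a packet. It needs no connectivity assumption on the input graph, no degree argument, and no analysis of attacks by transit nodes.

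*Keywords:* Computational complexity; Route-based packet filtering; Address spoofing; Clique; Vertex cover

## 1. Introduction

Denial of service attacks on the Internet often conceal their origin by forging, or *spoofing*, the source addresses of packets. Defenses include checking addresses where traffic enters the network [2] and tracing an attack back to its source [5]. In the route-based filtering of Park and Lee [4], selected nodes discard any packet that arrives on a link its claimed source would not have used. Park and Lee evaluated this defense experimentally, using vertex covers of the network as filter placements.

Armbruster, Smith and Park [1] asked how many filters are needed to stop every spoofed packet. Their main theorem [1, Proposition 1] is that the decision version of this problem is strongly NP-complete. Their proof, the only one we know of, starts from vertex cover on connected graphs with at least three vertices and lets only adjacent nodes communicate. An uncovered edge is turned into an attack by choosing an end of degree at least two as the victim and forging the address of another of its neighbors. For the case in which all pairs communicate, they outline a second reduction [1, Remark 2]. It adds a hub node, requires an argument that the hub must carry a filter, and then reuses the first proof. A third reduction, for semi-bipartite networks, is described with its proof omitted [1, Remark 10].

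We give one argument that covers all three statements. Given a graph, let two nodes communicate through a hub if they are adjacent, and directly otherwise. Two unfiltered nodes cannot safely communicate directly, so the unfiltered nodes must form a clique. Conversely, if they form a clique, every packet they send meets a filter on its first hop, where its origin is still evident.

The ingredients come from earlier work. The network is that of [1, Remark 2], built on the complement graph. The first-hop observation appears in the proofs of [1, Propositions 1 and 7], and the correspondence between cliques and vertex covers is classical [3]. Our contribution is the shorter analysis, which removes the following steps.

- *The preliminary reduction and its degree argument.* When all pairs communicate, any third node supplies an address to forge.
- *The restriction to connected input graphs.* The hub connects the network whatever the input is. The semi-bipartite result then follows by padding the input.
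- *The argument that the hub needs a filter.* The hub lies on no edge of the input graph, so the clique condition already excludes it from the unfiltered set. No attack by a transit node has to be constructed.

The only external result we use is the NP-completeness of CLIQUE [3].

Section 2 states the model and proves the theorem. Section 3 deduces the semi-bipartite case and, for completeness, rederives the vertex cover decomposition of [1] for networks in which all pairs communicate. Section 4 concludes.

## 2. Problem statement and NP-completeness

### 2.1. Network and filter model

We use the model of [1]. A network is a directed graph $G(N,A)$ with $|N|\ge 3$. The *communication set* $C$ consists of the ordered pairs $(u,v)$ of distinct nodes such that $u$ can send to $v$. It is *complete* if it contains every ordered pair of distinct nodes. Each $(u,v)\in C$ has a nonempty set $R(u,v)$ of paths from $u$ to $v$, called *routes*, and every arc lies on a route. Routing is *destination-based*: the permitted next hops of a packet depend only on its current node and its destination. As in [1], the routes are listed in the input.

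A packet has a true origin $o$, a claimed source $s$ and a destination $d$, and it follows a route in $R(o,d)$. It is *spoofed* if $s\ne o$. Given a set $H\subseteq N$ of *filter nodes*, the packet is delivered unless one of the following rules discards it.

1. *Egress filtering.* The packet is spoofed and $o\in H$.
2. *Trivial filtering.* The pair $(s,d)$ is not in $C$.
3. *Route-based filtering.* The packet enters a node of $H$, possibly $d$, along an arc that lies on no route from $s$ to $d$ (for *maximal* filters), or on no route starting at $s$ (for *semi-maximal* filters).

We call $H$ *secure* if no spoofed packet can be delivered. This is the "perfect security" of [1].

### 2.2. Minimum filter placement

The *minimum filter placement problem* (MFPP) asks for a smallest secure set. Its decision version is the following.

**FILTER:** Given a connected network with its communication set and routes, and an integer $1\le k\le |N|$, is there a secure set of at most $k$ nodes?

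We reduce from the following problem, which is NP-complete by Karp [3]. (Instances with $j$ outside the stated range are trivial.)

**CLIQUE:** Given a simple undirected graph $\Gamma=(V,E)$ and an integer $2\le j\le |V|$, does $\Gamma$ have a *clique*, that is, a set of pairwise adjacent vertices, of size at least $j$?

**Proposition 1.** *For either filter type,* FILTER *is strongly NP-complete. It remains so when $C$ is complete and each pair has a single route.*

**Proof.** FILTER is in NP, since a set $H$ can be checked by applying the three rules to each listed route with each claimed source.

Given $(\Gamma,j)$, add a new node $w$, and put $N=V\cup\{w\}$ and $k=|N|-j$. Let $C$ be complete, and let the only route from $u$ to $v$ be

$$
\begin{cases}
(u,w,v) & \text{if } uv\in E,\\
(u,v) & \text{otherwise.}
\end{cases}
\tag{1}
$$

Let $A$ consist of the arcs of these routes. The node $w$ lies on no edge of $E$, so it communicates directly with every other node. Thus the network is connected and the routing is destination-based. Also $|N|\ge3$ and $1\le k\le|N|$.

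We claim that for every $U\subseteq N$ with $|U|\ge 2$,

$$
N\setminus U \text{ is secure}\iff U \text{ is a clique of }\Gamma. \tag{2}
$$

Suppose $U$ is not a clique of $\Gamma$. Then it contains distinct nodes $u,v$ with $uv\notin E$. The route $(u,v)$ contains no filter node, and $C$ is complete, so a packet from $u$ to $v$ that claims any third node as its source is delivered.

Suppose $U$ is a clique of $\Gamma$. A spoofed packet that survives egress filtering starts at some $u\in U\subseteq V$. By (1), its first arc $(u,x)$ has $ux\notin E$, so $x\notin U$ and $x$ is a filter node. Only $w$ can be interior to a route, so every route containing $(u,x)$ starts at $u$. The packet claims a different source, so a filter of either type at $x$ discards it.

By (2), there is a secure set of size at most $k$ exactly when $\Gamma$ has a clique of size at least $j$. The construction takes polynomial time and its only number is $k\le|N|$, so FILTER is NP-complete in the strong sense. □

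## 3. Further results for complete communication

The proof of the main theorem is now finished, and it does not depend on this section.

### 3.1. Semi-bipartite networks

A network is *semi-bipartite* if its arcs are bidirectional and its nodes are partitioned into clients $N_c$ and routers $N_r$, with no arc between two clients. The next statement is the claim of [1, Remark 10].

**Proposition 2.** *For either filter type,* FILTER *is strongly NP-complete on semi-bipartite networks with complete $C$ and $|N_c|\ge|N_r|$.*

**Proof.** Given $(\Gamma,j)$, add $m=|V|+1$ new vertices to $\Gamma$, adjacent to one another and to all of $V$, and replace $j$ by $j+m$. The size of a largest clique grows by exactly $m$, so the answer is unchanged. Now apply the reduction of Proposition 1. By (1), all arcs are bidirectional, and each new vertex is joined in the network only to $w$. Take the $m$ new vertices as clients and the $m$ nodes of $V\cup\{w\}$ as routers. □

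### 3.2. Decomposition into a vertex cover problem

Let $D$ be the set of nodes that are interior to some route, and call the other nodes *endpoints*. The *endpoint network* $\widetilde G$ is the undirected graph on the endpoints in which $u$ and $v$ are adjacent if $(u,v)$ or $(v,u)$ is a one-arc route.

The following result is due to Armbruster, Smith and Park [1, Propositions 5–7]. Its proof consists of the two observations behind (2), together with their attack by a transit node [1, Lemma 4], which Proposition 1 did not need.

**Proposition 3.** *Let $C$ be complete. For either filter type, $H$ is secure if and only if $D\subseteq H$ and $H\setminus D$ is a vertex cover of $\widetilde G$. Hence $D\cup S$ solves the MFPP for every minimum vertex cover $S$ of $\widetilde G$.*

**Proof.** Suppose $H$ is secure. Every one-arc route contains a filter node, since otherwise its origin could claim any third node as the source. Thus $H\setminus D$ covers $\widetilde G$. Next, suppose that some $x\notin H$ is interior to a route $p\in R(s,d)$. Since routing is destination-based, $x$ can send a packet along the rest of $p$ with claimed source $s\ne x$. Every arc it uses lies on a route from $s$ to $d$, so it is delivered, a contradiction. Thus $D\subseteq H$.

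Conversely, suppose both conditions hold. Consider a spoofed packet with origin $u\notin H$ and first arc $(u,x)$. Since $D\subseteq H$, the node $u$ is an endpoint. If $x\notin H$, then $x$ is also an endpoint, so the route ends at $x$ and $ux$ is an uncovered edge of $\widetilde G$. Hence $x\in H$. Every route containing $(u,x)$ starts at the endpoint $u$, so $x$ discards the packet. □

## 4. Summary and future research

The strong NP-completeness of filter placement follows from the routing rule (1) and the equivalence (2). This one reduction handles both filter types, complete communication sets and semi-bipartite networks.

The argument relies on perfect security, under which a single unprotected route rules out a placement. Armbruster, Smith and Park [1] also propose versions of the problem that tolerate a limited number of attacks. There, transit nodes may go unfiltered and later hops can matter. It would be interesting to know whether the feasible placements for those versions have a similarly short description.
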